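\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\bv}[1]{{\boldsymbol{#1}}}
\newcommand{\script}[1]{{\mathcal{#1}}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\allowdisplaybreaks

\begin{document}

\title{Capacity Regions for Stationary Ergodic Queueing Networks Without Decaying Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neely showed that four standard definitions of queue stability give the same network capacity region when network events have a decaying memory property. We determine these regions without that property. Network events are stationary and ergodic, arrivals have finite mean, and the controlled rates, costs and attributes are bounded. Each queue is assigned its own requirement: either a finite backlog moment of a given order, or rate, mean rate and steady state stability. Except at boundary points, the requirements can be met together with linear time average constraints if and only if the usual mean rate condition holds and an explicit series converges. A drift-plus-penalty algorithm with power and capped weights then meets them for all large parameter values, with cost arbitrarily close to optimal. For finitely many channel states and regular arrivals, the strong stability region is an intersection of ordinary capacity regions, and the four regions agree for all networks exactly when the empirical channel distribution converges completely. We also show that, under a power constraint, no single causal policy achieves the strong stability region for all ergodic channels.
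\end{abstract}

\section{Introduction}

This paper asks which traffic a controlled queueing network can support when its random events have long memory. Neely \cite{neely} studied four notions of stability: rate stability, mean rate stability, steady state stability, and strong stability. His main theorem \cite[Theorem 7]{neely} assumes a Slater condition, bounded second moments, and a \emph{decaying memory property}. This property requires conditional averages over a fixed number of slots to be close to their stationary values, uniformly over all histories. The theorem shows that the drift-plus-penalty algorithm with parameter $V$ makes all queues strongly stable, with backlog $O(V)$ and with a cost that approaches the optimum as $V$ grows. Consequently all four notions have the same capacity region $\Lambda$.

Some restriction on memory is needed for this conclusion. Take one queue with constant arrivals of $\lambda$ per slot. Its service rate is drawn uniformly from $\{1,3\}$, held for a random time, and then drawn again. Here $\Lambda=[0,2]$. If the holding times have finite mean and infinite variance, then strong stability is impossible for every $\lambda>1$ (see Section \ref{section:holding}, and \cite{boxma} for this known effect in fluid queues). On the other hand, decaying memory can fail while strong stability remains achievable throughout the interior of $\Lambda$.

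We replace decaying memory by a condition that is necessary and sufficient, up to boundary points. We assume stationary ergodic events, arrivals of finite mean, and bounded controlled rates, costs and attributes. Queue $i$ is assigned an order $p_i\geq 0$. If $p_i>0$, its backlog must have a finite $p_i$th moment, so that $p_i=1$ is strong stability. If $p_i=0$, only the three weaker notions are sought. We define a margin $d_{\bv p}$ through the convergence of a series of expected overloads over finite windows. With $d_{av}$ denoting the usual Slater margin, the results are as follows.
\begin{enumerate}
\item If $\min[d_{av},d_{\bv p}]<0$, no policy meets the requirements, even with knowledge of the future (Theorem \ref{thm:necessary}).
\item If $\min[d_{av},d_{\bv p}]>0$, a drift-plus-penalty algorithm meets them for all large $V$. The required moments are $O(V)$ and the cost tends to the optimum (Theorem \ref{thm:performance}). When all orders equal one, this is the algorithm of \cite{neely}.
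\item When the positive orders are equal, $d_{\bv p}$ is determined by scalar weighted sums of service and arrivals (Theorem \ref{thm:cuts}). For regular arrivals this gives a formula for the capacity region. If there are also finitely many channel states, it identifies exactly the channels for which the four regions always agree (Theorem \ref{thm:regions}).
\item With a time average constraint, the algorithm of \cite{neely} can miss interior points of the strong stability region. So can any other causal policy that is fixed before the channel law is chosen (Theorem \ref{thm:universal}).
\end{enumerate}
Theorem \ref{thm:unbounded} extends the first two results to unbounded controlled rates under a tail condition. For orders at most one, bounded conditional second moments suffice. We do not cover non-stationary arrivals, or strong stability when the controlled rates have only unconditional second moment bounds. Both are allowed in \cite{neely}.

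The drift-plus-penalty method \cite{now} builds on the max-weight rule of \cite{tass}. After \cite{neely}, an exact $[O(1/V),O(V)]$ tradeoff was proved for Markov states in \cite{huang}, and probability 1 bounds were derived from conditional drift and moment assumptions in \cite{neely-prob1}. The weaker forms of stability are treated for general inputs in \cite{armony}\cite{bambos}, and arbitrary sample paths are compared with lookahead policies of one fixed frame size in \cite{universal}. Kalimulina \cite{kalimulina} recently obtained finite mean backlog for a continuous time backpressure model on possibly infinite graphs. Her condition, an $L^1$ bound on integrated conditional means, is sufficient but not necessary. For a single queue, backlog moments are characterized for independent inputs in \cite{kiefer}, and necessary conditions and sufficient conditions for stationary inputs are given in \cite{daley-rolski}\cite{daley-foley}. We know of no earlier characterization for controlled networks with general ergodic events.

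Several ingredients of our method have precedents. Power weights are used to obtain backlog moments in \cite{eryilmaz} and, with a different order for each queue and i.i.d. traffic, in \cite{markakis}. Slowly growing weights shield one queue from another in \cite{jagannathan}, and multipliers are truncated by means of a Slater bound in \cite{nedic}. Our Lyapunov function is a perturbed one, in the spirit of \cite{buche}. It is cut into overlapping layers, each perturbed by a schedule for its own time scale. The errors between layers are absorbed much as in the good-$\lambda$ method of \cite{burkholder}.

\section{Forms of Stability}

We write $x^+=\max[x,0]$, use $\|\cdot\|$ for the $\ell_1$ norm, and define $\av{X}{T}=\frac1T\sum_{t=0}^{T-1}X(t)$. Let $Q(t)$ be a non-negative process on the slots $t\in\{0,1,2,\ldots\}$.

\begin{defn}
$Q(t)$ is \emph{rate stable} if $Q(t)/t\to0$ with probability 1, and \emph{mean rate stable} if $\expect{Q(t)}/t\to0$. It is \emph{steady state stable} if:
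\[ \lim_{M\to\infty}\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}Pr[Q(\tau)>M]=0 \]
\end{defn}

\begin{defn}
For $p>0$, $Q(t)$ is \emph{stable of order $p$} if:
\[ \limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\expect{Q(\tau)^p}<\infty \]
Stability of order one is called \emph{strong stability}.
\end{defn}

By Markov's inequality, stability of any order implies steady state stability. We also use the following known fact. Suppose $\xi(t)\geq0$ is stationary and ergodic with $\expect{\xi(0)}<\mu$, and let:
\begin{equation}\label{eq:loynes}
Y(0)=0,\qquad Y(t+1)=\max[Y(t)-\mu,0]+\xi(t)
\end{equation}
Then $Y(t)$ is steady state stable \cite{loynes} and rate stable \cite[Theorem 2]{neely}.

\section{Network Scheduling}

\subsection{Network Assumptions}

The network state $\omega(t)$ is a stationary ergodic process on a standard Borel space, which we extend to all integer $t$. It is not affected by the control, and it determines the exogenous arrivals $a_k(t)\geq0$ to $K$ actual queues. These have finite means $\lambda_k$.

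On slot $t$ an action $\alpha(t)\in\script{A}_{\omega(t)}$ is chosen. The pair $(\alpha(t),\omega(t))$ determines service $b_k(t)\geq0$, additional arrivals $y_k(t)\geq0$, a cost $f(t)$, and attributes $g_1(t),\ldots,g_L(t)$. The cost and attributes stand for the affine functions $f(\bv x(t))$ and $g_l(\bv x(t))$ of \cite{neely}. Each attribute has a virtual queue, giving $N=K+L$ queues in all. They start empty and evolve by:
\begin{align*}
Q_k(t+1)&=\max[Q_k(t)-b_k(t),0]+y_k(t)+a_k(t)\\
Q_{K+l}(t+1)&=\max[Q_{K+l}(t)+g_l(t),0]
\end{align*}
The next assumption is in force everywhere except in Section \ref{section:unbounded} and Appendix D.

\emph{Assumption A1:} There is a constant $B>0$ that bounds $b_k$, $y_k$, $|g_l|$ and $|f|$ for all states and actions.

Define $v_k=y_k-b_k$, $v_{K+l}=g_l$, and $a_{K+l}=\lambda_{K+l}=0$. For all $i\in\{1,\ldots,N\}$ we then have $|v_i(t)|\leq B$ and:
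\begin{align}
Q_i(t+1)&\geq Q_i(t)+v_i(t)+a_i(t)\label{eq:lower}\\
Q_i(t+1)&\leq \max[Q_i(t)+v_i(t),B]+a_i(t)\label{eq:upper}
\end{align}
Only these inequalities are used below. The backlog bounds use only (\ref{eq:upper}), so they also apply to multi-hop networks in which a queue receives less than the offered amount $y_k(t)$.

Let $\script{V}(\omega)$ be the closed convex hull of the pairs $(\bv v,f)$ available in state $\omega$. We assume that its support function is measurable in $\omega$. Minimizers over these sets can then be selected measurably \cite[Chapter 18]{aliprantis}. An \emph{$\omega$-only policy} is a measurable selection $(\bv v^*(\omega),f^*(\omega))\in\script{V}(\omega)$. Such policies serve only for comparison. They form a closed, convex, uniformly integrable subset of $L^1$, which is therefore weakly compact. Hence the set $\script{M}$ of their means $(\overline{\bv v},\overline f)$ is convex and compact. Define:
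\begin{align*}
d_{av}&=\max\{\epsilon:\bv\lambda+\overline{\bv v}\leq-\epsilon\bv 1,\ (\overline{\bv v},\overline f)\in\script{M}\}\\
f^{opt}&=\min\{\overline f:\bv\lambda+\overline{\bv v}\leq\bv 0,\ (\overline{\bv v},\overline f)\in\script{M}\}
\end{align*}
The region $\Lambda$ of \cite{neely} consists of the rate vectors with $d_{av}\geq0$, and the Slater condition is $d_{av}>0$. Note that $d_{av}\leq B$.

\subsection{The Optimization Problem}

Fix non-negative orders $\bv p=(p_1,\ldots,p_N)$, and let $S=\{i:p_i>0\}$. Define $\overline f(t)=\expect{\av{f}{t}}$ and $\overline g_l(t)=\expect{\av{g_l}{t}}$. A policy is \emph{$\bv p$-feasible} if:
\begin{enumerate}
\item $\limsup_{t\to\infty}\overline g_l(t)\leq0$ for all $l$.
\item Each actual queue is rate stable, mean rate stable, or steady state stable.
\item Each queue $i\in S$ is stable of order $p_i$.
\end{enumerate}
The goal is to minimize $\limsup_{t\to\infty}\overline f(t)$ over such policies. Our algorithm will deliver all three properties in the second item, so the choice among them is immaterial. Virtual queues hold no data, and it is natural to give them order zero.

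\subsection{The Overload Series}

For each \emph{level} $j\in\{0,1,2,\ldots\}$ and each $i\in S$, define:
\[ T_{ij}=2^{\lfloor j/p_i\rfloor},\qquad T_j=\max_{i\in S}T_{ij} \]
Thus $T_{ij}$ is roughly the backlog at which $Q_i^{p_i}$ reaches $2^j$. Let $\script{F}_{ij}$ be the partition of $\{0,\ldots,T_j-1\}$ into consecutive frames of length $T_{ij}$. For real $\epsilon$, the \emph{overload} at level $j$ is:
\begin{equation}\label{eq:overload}
\ell_j(\epsilon)=\frac{1}{T_j}\mathbb{E}\Big\{\min\sum_{i\in S}\sum_{I\in\script{F}_{ij}}\Big(\sum_{t\in I}[a_i(t)+v_i(t)+\epsilon]\Big)^{\!+}\Big\}
\end{equation}
The minimum is over all choices $(\bv v(t),f(t))\in\script{V}(\omega(t))$ for $0\leq t<T_j$. In words, $\ell_j(\epsilon)$ is the least rate at which work must be discarded if the load is raised by $\epsilon$ and queue $i$ has to break even on each of its frames. Queues outside $S$ play no part in it. Define:
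\begin{equation}\label{eq:margin}
d_{\bv p}=\sup\Big\{\epsilon\in\mathbb{R}:\sum_{j=0}^\infty2^j\ell_j(\epsilon)<\infty\Big\}
\end{equation}
with $\sup\emptyset=-\infty$, and with $d_{\bv p}=\infty$ when $S$ is empty. Finally, let:
\[ d=\min[d_{av},d_{\bv p}] \]

\begin{thm}\label{thm:necessary} (Necessary Condition) Suppose Assumption A1 holds and some policy, possibly randomized and non-causal, is $\bv p$-feasible. Then $d\geq0$, and this policy has $\limsup_{t\to\infty}\overline f(t)\geq f^{opt}$.
\end{thm}

\begin{IEEEproof}
By (\ref{eq:upper}) we have $Q_i(t)/t\leq B+\av{a_i}{t}$, so these ratios are uniformly integrable. Each of our stability notions implies that the time average of $\expect{\min[Q_i(t)/t,1]}$ tends to zero. For steady state stability, this follows from the bound $M/t+Pr[Q_i(t)>M]$. Hence there is one sequence $t_m\to\infty$ such that:
\begin{equation}\label{eq:subseq}
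\expect{Q_i(t_m)}/t_m\to0\quad\mbox{for all $i\in S\cup\{1,\ldots,K\}$}
\end{equation}
The conditional mean of $(\bv v(t),f(t))$ given $\omega(t)$ lies in $\script{V}(\omega(t))$. The time average expectations of $(\bv v,f)$ therefore lie in $\script{M}$. Let $(\overline{\bv v},\overline f)$ be a limit point along $t_m$. By (\ref{eq:lower}), (\ref{eq:subseq}) and the attribute constraints, $\bv\lambda+\overline{\bv v}\leq\bv0$. This proves $d_{av}\geq0$ and the cost bound, as in \cite[Theorem 6]{neely}.

Now fix $\epsilon>0$, $i\in S$ and $j$, and let $G(t)=(Q_i(t)-\epsilon T_{ij})^+$. On a frame $I=\{s,\ldots,s+T_{ij}-1\}$, inequality (\ref{eq:lower}) gives:
\begin{align*}
\sum_{\tau\in I}[a_i(\tau)+v_i(\tau)-\epsilon]&\leq Q_i(s+T_{ij})-\epsilon T_{ij}-Q_i(s)\\
&\leq G(s+T_{ij})-G(s)
\end{align*}
Over disjoint frames before time $t$, the positive parts of these sums add up to at most the total increase of $G$. That increase equals $G(t)$ plus the total decrease. On slot $\tau$, $G$ decreases by at most $B$, and only if $Q_i(\tau)>\epsilon T_{ij}$. The actions of the policy are candidates in (\ref{eq:overload}) on each block of $T_j$ slots. By stationarity:
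\begin{multline*}
\lfloor t/T_j\rfloor T_j\,\ell_j(-\epsilon)\\
\leq\sum_{i\in S}\Big[\expect{Q_i(t)}+B\sum_{\tau=0}^{t-1}Pr[Q_i(\tau)>\epsilon T_{ij}]\Big]
\end{multline*}
Because $T_{ij}\geq2^{j/p_i}/2$, every $q\geq0$ satisfies:
\[ \sum_{j\geq0}2^j1\{q>\epsilon T_{ij}\}\leq2(2q/\epsilon)^{p_i} \]
Multiply the previous bound by $2^j/t$, sum over $j\leq J$, and let $t\to\infty$ along $t_m$. This yields:
\[ \sum_{j=0}^J2^j\ell_j(-\epsilon)\leq2B\sum_{i\in S}(2/\epsilon)^{p_i}\limsup_{t\to\infty}\expect{\av{Q_i^{p_i}}{t}} \]
The right hand side is finite and does not depend on $J$. Thus $d_{\bv p}\geq-\epsilon$ for every $\epsilon>0$.
\end{IEEEproof}

\section{Achieving Capacity}

Throughout this section we assume $d>0$.

\subsection{The Capped Drift-Plus-Penalty Algorithm}

The algorithm has parameters $V\geq0$, $C\geq0$ and $\Gamma>0$. Queue $i$ has weight $w_i(t)=\phi_i(Q_i(t))$, where:
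\[ \phi_i(q)=\begin{cases}(q^+)^{p_i}&\mbox{if $i\in S$}\\ \min[q^+,\Gamma]&\mbox{if $i\notin S$}\end{cases} \]
On each slot the controller sees $\omega(t)$ and picks an action whose value of $Vf(t)+\bv w(t)\cdot\bv v(t)$ is within $C$ of the infimum. Only the weights are capped. No data is dropped. By linearity, every $(\bv v',f')\in\script{V}(\omega(t))$ satisfies:
\begin{equation}\label{eq:alg}
\bv w(t)\cdot(\bv v(t)-\bv v')\leq C+V(f'-f(t))
\end{equation}

\subsection{Lyapunov Drift}

Fix $0<\epsilon<d$. Mix an optimal $\omega$-only policy with one of margin $d_{av}$, giving the latter weight $\epsilon/d_{av}$. The result is an $\omega$-only policy with:
\begin{equation}\label{eq:star}
\bv\lambda+\expect{\bv v^*(t)}\leq-\epsilon\bv1,\quad\expect{f^*(t)}\leq f^{opt}+2B\epsilon/d
\end{equation}
Let $\rho_i=p_i$ for $i\in S$, and $\rho_i=1$ otherwise. Call a pair $(i,j)$ \emph{active} if $i\in S$ or $2^j<\Gamma$. The first lemma supplies a reference system for each level, with finite buffers $r_{ij}$ and losses $z_{ij}$. These systems look into the future, but they appear only in the analysis.

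\begin{lem}\label{lem:reference} (Reference Systems) Let $\Gamma\geq2$. For each level $j$ there is a process $(\bv v^j(t),f^j(t))\in\script{V}(\omega(t))$, equal to $(\bv v^*(t),f^*(t))$ when $2^j<\Gamma$. For each active pair there are processes $r_{ij}(t)$ and $z_{ij}(t)\geq0$ such that:
\begin{gather}
0\leq r_{ij}(t)\leq2B\,2^{j/\rho_i}\label{eq:r-bound}\\
r_{ij}(t+1)\geq r_{ij}(t)+a_i(t)+v_i^j(t)+\epsilon-z_{ij}(t)\label{eq:r-dynamics}
\end{gather}
The sum $\zeta(t)=\sum2^jz_{ij}(t)$ over active pairs is stationary and ergodic. For each $\eta>0$ there is a finite $c_\eta$, independent of $\Gamma$, such that:
\begin{equation}\label{eq:zeta}
\expect{\zeta(t)}\leq\eta\Gamma+c_\eta
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

For a positive integer $n$, define the layers:
\[ h_j(x)=\big(\min[x,2^{j+n}]-2^j\big)^+ \]
and let $\Phi_{ij}(q)=\int_0^qh_j(\phi_i(u))\,du$. This function is identically zero when $(i,j)$ is not active. Our Lyapunov function is:
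\begin{equation}\label{eq:lyap}
\Psi(t)=\frac1n\sum_{(i,j)\ \mathrm{active}}\Phi_{ij}\big(Q_i(t)-r_{ij}(t)\big)
\end{equation}
It has finitely many non-zero terms, is non-negative, and has $\Psi(0)=0$. When the weights are large, $n$ of the layers are close to $\bv w(t)$ itself, and each of these contributes a negative drift of about $\epsilon\|\bv w(t)\|$. The errors from all layers form geometric series, with a total of order $\|\bv w(t)\|$ that does not grow with $n$. The next lemma makes this precise.

\begin{lem}\label{lem:drift} (Sample Path Drift) There are an integer $n$ and a constant $D_\epsilon$, depending only on $\epsilon$, $B$, $N$ and $\bv p$, with the following property. If $\Gamma\geq\max[V,2]$, then under the algorithm we have for all $t$:
\begin{multline}\label{eq:drift}
\Psi(t+1)-\Psi(t)+V\big(f(t)-f^*(t)\big)+\frac\epsilon2\|\bv w(t)\|\\
\leq C+D_\epsilon\big(1+\zeta(t)\big)
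\end{multline}
Moreover, for every queue $i$:
\begin{equation}\label{eq:sandwich}
\frac{Q_i(t)-2B-2^{1/\rho_i}}{n}\leq\Psi(t)\leq\sum_{k=1}^NQ_k(t)^{\rho_k+1}
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Algorithm Performance}

\begin{thm}\label{thm:performance} (Achievability) Suppose Assumption A1 holds and $d>0$. Fix $C\geq0$ and $\kappa>8B/d$, and use $\Gamma=\kappa V$. There is a finite $V_0$, which may depend on the law of $\omega(\cdot)$, such that for all $V\geq V_0$:

(a) All $N$ queues are rate stable, mean rate stable and steady state stable, and $\limsup_{t\to\infty}\overline g_l(t)\leq0$ for all $l$.

(b) Each queue $i\in S$ is stable of order $p_i$. For all $t>0$:
\[ \frac1t\sum_{\tau=0}^{t-1}\sum_{i\in S}\expect{Q_i(\tau)^{p_i}}\leq\kappa V \]

(c) For each $\delta>0$ there is a constant $C_\delta$, independent of $V$, such that for all $t>0$:
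\[ \overline f(t)\leq f^{opt}+\delta+C_\delta/V \]

If all $p_i$ are positive, then (a) and (b) hold for every $V\geq0$, with $\kappa\max[V,V_0]$ as the bound in (b), and (c) holds for every $V>0$.
\end{thm}

For $\bv p=\bv1$, the algorithm and the form of the bounds are those of \cite[Theorem 7]{neely}. In our setting the hypotheses of that theorem imply $d>0$. Indeed, they persist when a small constant $\epsilon>0$ is added to every $a_k$ and $g_l$. That theorem then provides a $\bv1$-feasible policy for the modified network, and Theorem \ref{thm:necessary} gives $d\geq\epsilon$. The same argument applies to any sufficient condition that tolerates a small increase in load. Section \ref{section:orders} has an example with $d>0$ and without decaying memory. Part (c) also shows that, as long as $d>0$, moment requirements do not raise the optimal cost.

\begin{IEEEproof} (Theorem \ref{thm:performance})
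Apply the lemmas with $\epsilon=d/2$, and define:
\[ \xi(t)=C+2BV+D_{d/2}(1+\zeta(t)),\qquad\mu=d\Gamma/4 \]
Since $d\kappa/4>2B$, inequality (\ref{eq:zeta}) gives a $V_0\geq1$ such that $\expect{\xi(t)}<\mu$ whenever $V\geq V_0$. Since $\kappa>8$, we also have $\Gamma\geq\max[V,2]$. From (\ref{eq:drift}):
\begin{equation}\label{eq:drift2}
\Psi(t+1)-\Psi(t)\leq\xi(t)-(d/4)\|\bv w(t)\|
\end{equation}
Sum over the first $t$ slots, use $\Psi(0)=0\leq\Psi(t)$, and take expectations. The time average of $\expect{\|\bv w(\tau)\|}$ is then at most $4\mu/d=\Gamma$. This proves (b).

If $\|\bv w(t)\|<\Gamma$, no weight has reached its cap, so $Q_i(t)^{\rho_i}<\Gamma$ for all $i$. In this case (\ref{eq:sandwich}) gives $\Psi(t)\leq\Psi_0$, where $\Psi_0=\sum_i\Gamma^{1+1/\rho_i}$. Otherwise $(d/4)\|\bv w(t)\|\geq\mu$. In both cases (\ref{eq:drift2}) implies:
\[ \Psi(t+1)\leq\max[\Psi(t)-\mu,\Psi_0]+\xi(t) \]
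By induction $\Psi(t)\leq\Psi_0+Y(t)$, with $Y(t)$ as in (\ref{eq:loynes}). By (\ref{eq:sandwich}), each $Q_i(t)$ is at most $nY(t)$ plus a constant. It is therefore rate stable and steady state stable. Mean rate stability follows because $Q_i(t)/t$ is uniformly integrable. Finally, (\ref{eq:lower}) gives $\overline g_l(t)\leq\expect{Q_{K+l}(t)}/t$. This proves (a).

For (c), apply the lemmas again with $\epsilon<d$ so small that $2B\epsilon/d\leq\delta/2$. The algorithm does not depend on this choice. Summing (\ref{eq:drift}) and using (\ref{eq:star}) yields:
\begin{equation}\label{eq:cost}
\overline f(t)\leq f^{opt}+\frac\delta2+\frac{C+D_\epsilon(1+\expect{\zeta(0)})}{V}
\end{equation}
Now use (\ref{eq:zeta}) with $\eta=\delta/(2\kappa D_\epsilon)$.

If all $p_i$ are positive, the algorithm does not involve $\Gamma$. The same proof then works for any $V$ with $\Gamma=\kappa\max[V,V_0]$.
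\end{IEEEproof}

\subsection{Unbounded Rates}\label{section:unbounded}

\emph{Assumption A2:} There is an integrable function $m(\omega)$ that bounds $b_k$, $y_k$, $|g_l|$ and $|f|$ for all actions in state $\omega$. Let $e_B(t)=m(\omega(t))1\{m(\omega(t))>B\}$ and $p=\max_ip_i$. If $p>0$, then for every $\eta>0$ there is a $B$ such that:
\begin{equation}\label{eq:a2}
\sum_{T=1}^\infty T^{p-1}\expect{(\av{e_B}{T}-\eta)^+}<\infty
\end{equation}

\begin{thm}\label{thm:unbounded} (Unbounded Rates) Theorems \ref{thm:necessary} and \ref{thm:performance} hold with Assumption A2 in place of A1, provided that the condition $\kappa>8B/d$ is replaced by the condition that $\kappa$ is sufficiently large. If all $p_i\leq1$, Assumption A2 holds whenever the conditional mean of $m(\omega(t))^2$ given the earlier states is bounded by a constant.
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

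In particular, the three weaker notions of stability require only first moments.

\section{The Capacity Region}

Suppose now that $S$ is non-empty and $p_i=p$ for all $i\in S$. For a stationary integrable scalar process $X(t)$, define its \emph{capacity of order $p$}:
\begin{equation}\label{eq:cp}
c_p[X]=\sup\Big\{c:\sum_{T=1}^\infty T^{p-1}\expect{(c-\av{X}{T})^+}<\infty\Big\}
\end{equation}
For i.i.d. $X(t)$ and $p=1$, this series is Spitzer's expression \cite{spitzer} for the mean backlog of a queue with net input $c-X(t)$. Let $\Delta_S$ be the set of probability vectors supported on $S$. The largest weighted net service available in state $\omega$ is:
\[ \sigma_{\bv\theta}(\omega)=\max\{-\bv\theta\cdot\bv v:(\bv v,f)\in\script{V}(\omega)\} \]

\begin{thm}\label{thm:cuts} (Weighted Sum Formula) Under Assumption A1, if $p_i=p$ for all $i\in S$, then:
\[ d_{\bv p}=\inf_{\bv\theta\in\Delta_S}c_p[\sigma_{\bv\theta}-\bv\theta\cdot\bv a] \]
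\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

To obtain a region of rate vectors, write $\omega(t)=(s(t),\bv a(t))$. The \emph{channel state} $s(t)$ determines the available actions and their outcomes, and its law is held fixed. Call the arrivals \emph{regular} if for all $k\in S$ and $\eta>0$:
\[ \sum_{T=1}^\infty T^{p-1}\expect{(|\av{a_k}{T}-\lambda_k|-\eta)^+}<\infty \]
Constant arrivals are regular, as are i.i.d. arrivals with a finite moment of order $p+1$ \cite{chow}. For each $\bv\lambda$, fix any regular arrival process with that mean which is jointly stationary and ergodic with $s(t)$. Let $\Lambda_{\bv p}$ be the closure of the set of $\bv\lambda$ that admit a $\bv p$-feasible policy.

The strong stability region is $\Lambda_{\bv p}$ with $S=\{1,\ldots,K\}$ and $p=1$. The regions for the other three notions equal $\Lambda$ whenever $d_{av}>0$ for some $\bv\lambda$, by Theorems \ref{thm:necessary} and \ref{thm:performance} with $\bv p=\bv0$.

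When $s(t)$ takes finitely many values, let $\pi$ be its distribution and $\hat\pi_T$ its empirical distribution over the first $T$ slots. Let $\script{P}_p$ be the set of distributions $\nu$ such that:
\[ \sum_{T=1}^\infty T^{p-1}Pr[\|\hat\pi_T-\nu\|<\eta]=\infty\quad\mbox{for all $\eta>0$} \]
This set is compact and contains $\pi$. Let $\Lambda_S(\nu)$ be the ordinary capacity region of the queues in $S$ when the channel has distribution $\nu$. That is, $\bv\lambda\in\Lambda_S(\nu)$ if some $\omega$-only policy has $\lambda_i+\sum_s\nu(s)v_i^*(s)\leq0$ for all $i\in S$.

\begin{thm}\label{thm:regions} (Capacity Regions) Suppose Assumption A1 holds, $p_i=p$ for all $i\in S$, and arrivals are regular.

(a) If $d>0$ for at least one $\bv\lambda$, then:
\[ \Lambda_{\bv p}=\{\bv\lambda\in\Lambda:\bv\theta\cdot\bv\lambda\leq c_p[\sigma_{\bv\theta}]\mbox{ for all }\bv\theta\in\Delta_S\} \]

(b) If in addition $s(t)$ takes finitely many values, then:
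\[ \Lambda_{\bv p}=\Lambda\cap\bigcap_{\nu\in\script{P}_p}\Lambda_S(\nu) \]

(c) Fix a process $s(t)$ with finitely many values. Consider the networks driven by it that have $d_{av}>0$ for some $\bv\lambda$. The four stability notions give the same region in every such network if and only if:
\begin{equation}\label{eq:complete}
\sum_{T=1}^\infty Pr[\|\hat\pi_T-\pi\|>\eta]<\infty\quad\mbox{for all $\eta>0$}
\end{equation}
\end{thm}

Condition (\ref{eq:complete}) is complete convergence in the sense of Hsu and Robbins \cite{hsu}.

\begin{IEEEproof}
Regularity and the inequality $(x+y)^+\leq x^++y^+$ give $c_p[\sigma_{\bv\theta}-\bv\theta\cdot\bv a]=c_p[\sigma_{\bv\theta}]-\bv\theta\cdot\bv\lambda$. By Theorem \ref{thm:cuts}, $d$ is thus a continuous concave function of $\bv\lambda$, and the set in (a) is $\{d\geq0\}$. This is the closure of the non-empty set $\{d>0\}$. Theorems \ref{thm:necessary} and \ref{thm:performance} now prove (a).

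For (b), write $\nu(\sigma)=\sum_s\nu(s)\sigma(s)$. We claim that:
\begin{equation}\label{eq:compound}
c_p[\sigma_{\bv\theta}]=\min_{\nu\in\script{P}_p}\nu(\sigma_{\bv\theta})
\end{equation}
If $c$ is below this minimum, the compact set $\{\nu:\nu(\sigma_{\bv\theta})\leq c\}$ misses $\script{P}_p$. It is covered by finitely many balls $U$ with $\sum_TT^{p-1}Pr[\hat\pi_T\in U]<\infty$. Since $\sigma_{\bv\theta}$ is bounded, the series in (\ref{eq:cp}) converges. If $c$ is above the minimum, then $c-\hat\pi_T(\sigma_{\bv\theta})$ exceeds a positive constant whenever $\hat\pi_T$ is near a minimizer, and the series diverges. This proves (\ref{eq:compound}). By the separating hyperplane theorem, $\bv\lambda\in\Lambda_S(\nu)$ if and only if $\bv\theta\cdot\bv\lambda\leq\nu(\sigma_{\bv\theta})$ for all $\bv\theta\in\Delta_S$. Part (b) follows.

By compactness, (\ref{eq:complete}) is equivalent to $\script{P}_1=\{\pi\}$. In that case (\ref{eq:compound}) gives $d_{\bv p}\geq d_{av}$ for $p=1$, so the regions agree. Otherwise there are $\nu\in\script{P}_1$ and a state $s_0$ with $\nu(s_0)<\pi(s_0)$. A single queue with service $1+1\{s(t)=s_0\}$ has $\Lambda=[0,1+\pi(s_0)]$, while its strong stability region lies in $[0,1+\nu(s_0)]$.
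\end{IEEEproof}

\section{Counter-Examples}

\subsection{Ergodicity Does Not Make the Four Regions Equal}\label{section:holding}

Let $\pi$ be a positive distribution on a finite set. Let $s(t)$ be redrawn independently from $\pi$ at the epochs of a stationary renewal process whose holding times have finite mean and infinite variance. The residual holding time at slot 0 has infinite mean and is independent of $s(0)$. Hence for each state $s$:
\[ \sum_{T=1}^\infty Pr[s(0)=\cdots=s(T-1)=s]=\infty \]
So $\script{P}_1$ contains every point mass, and (\ref{eq:compound}) gives $c_1[\sigma_{\bv\theta}]=\min_s\sigma_{\bv\theta}(s)$. With regular arrivals, strong stability thus requires the load to be supportable in each channel state separately. In the example of the introduction, the strong stability region is $[0,1]$.

\subsection{No Single Policy Serves All Ergodic Channels}

Consider one actual queue $Q(t)$ with $a(t)=1$ and actions $b(t)\in\{0,3\}$. A slot is good if $s(t)=0$ and bad if $s(t)=1$. The power spent is $b(t)s(t)$, and its time average must not exceed $1/8$. Let $Z(t)$ be the virtual queue for $g(t)=b(t)s(t)-1/8$, and let $f=0$.

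Take any stationary ergodic channel with $Pr[s(t)=1]=1/2$. Serving only on good slots shows that $d_{av}=1/8$. Serving on all slots shows that $d_{(1,0)}=2$. By Theorem \ref{thm:performance}, the capped algorithm with large enough parameters meets the power constraint and makes $Q(t)$ strongly stable.

A \emph{cycle of size $M$} is $M$ good slots followed by $M$ bad slots. If energy $E$ is spent in a cycle, the backlog after its $k$th bad slot is at least $k-E$. Therefore, if an interval $I$ consists of whole cycles of size $M$ and energy $E$ is spent in it:
\begin{equation}\label{eq:cycle}
\sum_{t\in I}Q(t+1)\geq M(|I|/4-E)
\end{equation}
The \emph{periodic channel} of size $M$ repeats this cycle with a uniformly random phase.

A \emph{block channel} is specified by sizes $M_m$, multiples $n_m$ of $2M_m$, and positive probabilities $q_m$, for $m\geq1$. A block of type $m$ has length $2n_m$ and consists of cycles of size $M_m$. Successive types are i.i.d. with probabilities proportional to $q_m/n_m$. The type and the position in the block form an irreducible positive recurrent Markov chain. In steady state the type is $m$ with probability $q_m$, and the position is uniform. The resulting channel is stationary and ergodic, with $Pr[s(t)=1]=1/2$.

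A \emph{causal policy} is a fixed rule that computes each action from the states seen so far and an independent random seed.

\begin{thm}\label{thm:universal} (No Universal Policy) In this network, take any countable family of causal policies, each of which meets the power constraint on every periodic channel. There is a block channel on which none of them makes $Q(t)$ strongly stable.
\end{thm}

\begin{IEEEproof}
Let $M_m=4^m$ and $q_m=2^{-m}$. By (\ref{eq:cycle}) and the power constraint, each policy has $\liminf_{t}\expect{\av{Q}{t}}\geq M_m/8$ on the periodic channel of size $M_m$. Choose $n_m$ so large that the first $m$ policies have $\expect{\av{Q}{n_m}}\geq M_m/10$ on that channel.

In the block channel, slot 0 falls in the first half of a type $m$ block with probability $q_m/2$. Given this event, the first $n_m$ states have exactly the law of the periodic channel. By causality, each of the first $m$ policies has $\expect{\av{Q}{n_m}}\geq q_mM_m/20=2^m/20$. Let $m\to\infty$.
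\end{IEEEproof}

Thus no causal policy is $(1,0)$-feasible for all these channels, although they all have $d=1/8$. In particular, the dependence of $V_0$ on the law in Theorem \ref{thm:performance} cannot be removed. Periodic channels satisfy (\ref{eq:complete}), so the uncapped algorithm of \cite{neely} meets the power constraint on each of them. It therefore fails to be strongly stable on some block channel on which the capped algorithm succeeds.

\subsection{Weighted Sums Do Not Suffice for Unequal Orders}\label{section:orders}

Use the same network and the block channel with $M_m=2^m$, $n_m=4^m$ and $q_m=3\cdot4^{-m}$. Let $M(t)$ be the size of the cycle containing slot $t$. Whole cycles are balanced, so:
\[ |\av{s}{T}-1/2|\leq\frac{M(0)+M(T-1)}{2T} \]
Since $\expect{M(0)}<\infty$, condition (\ref{eq:complete}) holds, and $d_{(1,1)}\geq1/8$. Theorem \ref{thm:performance} shows that the algorithm of \cite{neely} makes both queues strongly stable. Yet decaying memory fails, because a good run of length $M_m$ is certain to be followed by a bad run of the same length.

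Now ask for the orders $(2,1)$. Every weighted sum passes the test of order one, since $d_{(1,1)}>0$. The queue $Q$ alone passes the test of order two, since $d_{(2,0)}=2$. Nevertheless no policy is $(2,1)$-feasible.

To see this, let $I$ be a type $m$ block in which energy $E$ is spent. If $E\leq3|I|/16$, then (\ref{eq:cycle}) and Jensen's inequality show that $Q(t+1)^2$ averages at least $4^m/256$ over $I$. Otherwise $Z\geq|I|/16$ at the end of $I$. As $Z$ rises by at most 3 per slot, $Z(t+1)\geq|I|/32$ on at least $|I|/96$ slots of $I$. In either case, $Q(t+1)^2+Z(t+1)$ averages at least $4^m/1536$ over $I$. Since $\sum_mq_m4^m=\infty$, the ergodic theorem and Fatou's lemma give $\expect{\av{Q^2+Z}{t}}\to\infty$. This is why (\ref{eq:overload}) uses several frame lengths at once.

\section*{Appendix A --- Proof of Lemma \ref{lem:reference}}

Define $T_{ij}=2^{\lfloor j/\rho_i\rfloor}$ for all $i$, and fix a level $j$. If no pair at this level is active, use $(\bv v^*,f^*)$. Otherwise let $T$ be the largest $T_{ij}$ among active pairs, and divide the integers into blocks of length $T$. If $2^j<\Gamma$, use $(\bv v^*,f^*)$ on each block. If $2^j\geq\Gamma$, apply one fixed measurable minimizer of (\ref{eq:overload}) to the states of each block.

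For an active pair $(i,j)$, split each block into frames of length $T_{ij}$. On a frame $I$, let $x(t)=a_i(t)+v_i^j(t)+\epsilon$, so that $x(t)\geq-B$. Define:
\[ z_{ij}(t)=x(t)^+\,\frac{\big(\sum_{\tau\in I}x(\tau)\big)^+}{\sum_{\tau\in I}x(\tau)^+} \]
with $0/0=0$. Then $0\leq z_{ij}(t)\leq x(t)^+$, and the losses on $I$ add up to $(\sum_Ix(\tau))^+$. The terms $x(t)-z_{ij}(t)$ have a non-positive sum over $I$. Their negative parts add up to at most $BT_{ij}$, and hence so do their positive parts. For $t\in I$ define:
\[ r_{ij}(t)=BT_{ij}+\sum_{\tau\in I,\ \tau<t}[x(\tau)-z_{ij}(\tau)] \]
This lies in $[0,2BT_{ij}]$, which gives (\ref{eq:r-bound}). Relation (\ref{eq:r-dynamics}) is an equality except on the last slot of a frame. There it holds because the full sum is non-positive.

Carry out this construction for each of the $T$ possible offsets of the blocks, and average the results. The sets $\script{V}(\omega)$ are convex and (\ref{eq:r-bound})--(\ref{eq:r-dynamics}) are linear, so all of these properties are preserved. Each averaged quantity at time $t$ is a fixed measurable function of $(\omega(t-T),\ldots,\omega(t+T))$. Hence $\zeta(t)$ is stationary and ergodic.

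After averaging, the mean of $\sum_iz_{ij}(t)$ is the expected loss in one block divided by $T$. This equals $\ell_j(\epsilon)$ when $2^j\geq\Gamma$. When $2^j<\Gamma$ it equals:
\[ \ell_j^*=\sum_{i=1}^N\expect{(\av{a_i+v_i^*}{T_{ij}}+\epsilon)^+} \]
By (\ref{eq:star}) and the $L^1$ ergodic theorem, $\ell_j^*\to0$. Taking $\ell_j=0$ if $S$ is empty, we have:
\[ \expect{\zeta(t)}\leq\sum_{j:2^j<\Gamma}2^j\ell_j^*+\sum_{j\geq0}2^j\ell_j(\epsilon) \]
The second sum is finite because $\epsilon<d_{\bv p}$. In the first, $\ell_j^*\leq\eta/2$ for all but finitely many $j$, and the factors $2^j$ add up to at most $2\Gamma$. This proves (\ref{eq:zeta}).

\section*{Appendix B --- Proof of Lemma \ref{lem:drift}}

A number $u>0$ belongs to at most $n$ of the intervals $(2^j,2^{j+n}]$ with $j\geq0$, and to exactly $n$ of them if $u>2^n$. Since $h_j(x)$ is the length of $(2^j,2^{j+n}]\cap[0,x]$, for $x\geq0$ we have:
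\begin{equation}\label{eq:layers}
n(x-2^n)\leq\sum_{j\geq0}h_j(x)\leq nx
\end{equation}
The upper bound gives $\sum_j\Phi_{ij}(q)\leq nq^{\rho_i+1}$ for $q\geq0$, and hence the right side of (\ref{eq:sandwich}). For the left side, keep only the term $(i,0)$ in (\ref{eq:lyap}). We have $r_{i0}\leq2B$, and $h_0(\phi_i(u))\geq1$ for $u\geq2^{1/\rho_i}$ because $\Gamma\geq2$.

To prove (\ref{eq:drift}), fix $t$ and omit it from the notation. Let $\bv w^j$ be the vector with entries $w_i^j=h_j(w_i)$. These vanish for pairs that are not active.

\emph{Step 1 (one term).} For an active pair, let $X=Q_i-r_{ij}$ and $u_{ij}=v_i-v_i^j-\epsilon$. Since $\epsilon\leq B$, we have $|u_{ij}|\leq3B$. When (\ref{eq:r-dynamics}) is subtracted from (\ref{eq:upper}), the arrivals cancel:
\[ X(t+1)\leq\max[X+u_{ij},2B]+z_{ij} \]
The function $\Phi_{ij}$ is non-negative and non-decreasing, with slope at most $2^{j+n}$. Thus:
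\[ \Phi_{ij}(X(t+1))\leq\Phi_{ij}(X+u_{ij})+\Phi_{ij}(2B)+2^{j+n}z_{ij} \]
Let $q_i=Q_i+3B$. By (\ref{eq:r-bound}), the points $X$, $X+u_{ij}$ and $Q_i$ all lie in $[q_i-8B2^{j/\rho_i},q_i]$. The derivative of $\Phi_{ij}$ equals $w_i^j$ at $Q_i$, and over this interval it varies by:
\[ o_{ij}=h_j(\phi_i(q_i))-h_j\big(\phi_i(q_i-8B2^{j/\rho_i})\big) \]
By the mean value theorem:
\begin{multline}\label{eq:one-term}
\Phi_{ij}(X(t+1))-\Phi_{ij}(X)\\
\leq w_i^ju_{ij}+3Bo_{ij}+\Phi_{ij}(2B)+2^{j+n}z_{ij}
\end{multline}

\emph{Step 2 (buffer errors).} We claim there is a constant $c_1$, depending only on $B$ and $\bv p$, such that:
\begin{equation}\label{eq:osc}
\sum_{j}o_{ij}\leq c_1(w_i+1)
\end{equation}
The function $h_j$ has slope at most one, and $o_{ij}=0$ unless $2^j<\phi_i(q_i)$. If $i\notin S$, then $o_{ij}\leq8B2^j$. The sum is then at most $16B\phi_i(q_i)\leq16B(w_i+3B)$.

If $i\in S$, write $p=p_i$. The inequality $1-((1-x)^+)^p\leq\max[p,1]x$, valid for $x\geq0$, gives:
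\[ o_{ij}\leq8B\max[p,1]\,q_i^{p-1}2^{j/p} \]
Summing over those $j$ with $2^{j/p}<q_i$ gives at most $8B\max[p,1]q_i^p/(1-2^{-1/p})$. Since $q_i^p\leq2^p(w_i+(3B)^p)$, the claim follows. Note that $c_1$ does not depend on $n$ or $\Gamma$.

\emph{Step 3 (comparison of actions).} Let $W=\max_iw_i$ and $A=C+V(f^*-f)$. We divide the levels into three groups.

If $2^j\geq W$, then $\bv w^j=\bv0$.

If $2^{j+n}<W$, then $\bv w^j\cdot(\bv v-\bv v^j)\leq2BN2^{j+n}$. These levels contribute at most $4BNW$ in total.

The remaining levels form the set $\script{J}=\{j\geq0:2^j<W\leq2^{j+n}\}$. For these, $0\leq w_i-w_i^j\leq2^j$ for every $i$. Also $V(f^j-f^*)\leq2B2^j$, because either $f^j=f^*$ or $V\leq\Gamma\leq2^j$. By (\ref{eq:alg}):
\begin{align*}
\bv w^j\cdot(\bv v-\bv v^j)&\leq C+V(f^j-f)+2BN2^j\\
&\leq A+4BN2^j
\end{align*}
These levels contribute at most $|\script{J}|A+8BNW$.

If $W>2^n$, then $|\script{J}|=n$. If $W\leq2^n$, then $|\script{J}|\leq n$, and (\ref{eq:alg}) gives $A\geq\bv w\cdot(\bv v-\bv v^*)\geq-2BN2^n$. In both cases:
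\begin{equation}\label{eq:actions}
\sum_j\bv w^j\cdot(\bv v-\bv v^j)\leq nA+2BNn2^n+12BN\|\bv w\|
\end{equation}

\emph{Step 4 (summation).} By (\ref{eq:layers}), $\sum_j\|\bv w^j\|\geq n(\|\bv w\|-N2^n)$ and $\sum_j\Phi_{ij}(2B)\leq n(2B)^{\rho_i+1}$. Sum (\ref{eq:one-term}) over the active pairs, use (\ref{eq:osc}) and (\ref{eq:actions}), and divide by $n$:
\begin{multline*}
\Psi(t+1)-\Psi(t)\leq A-\Big(\epsilon-\frac{12BN+3Bc_1}{n}\Big)\|\bv w\|\\
+3BN2^n+3BNc_1+\sum_{i=1}^N(2B)^{\rho_i+1}+2^n\zeta
\end{multline*}
Taking $n=\lceil(24BN+6Bc_1)/\epsilon\rceil$ proves (\ref{eq:drift}).

\section*{Appendix C --- Proof of Theorem \ref{thm:cuts}}

We first compare the two kinds of series.

\begin{lem}\label{lem:dyadic} Let $X(t)\leq B$ be stationary and integrable, and let $T_j=2^{\lfloor j/p\rfloor}$. If the series in (\ref{eq:cp}) converges at $c$, then:
\begin{equation}\label{eq:dyadic}
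\sum_{j\geq0}2^j\expect{(c-\av{X}{T_j})^+}<\infty
\end{equation}
Conversely, (\ref{eq:dyadic}) implies that the series in (\ref{eq:cp}) converges at every $c'<c$.
\end{lem}

\begin{IEEEproof}
The function $U_c(T)=T\expect{(c-\av{X}{T})^+}$ is subadditive. The series in (\ref{eq:cp}) is $\sum_TT^{p-2}U_c(T)$. Since $T_j^p\leq2^j\leq(2T_j)^p$, condition (\ref{eq:dyadic}) is equivalent to $\sum_jT_j^{p-1}U_c(T_j)<\infty$.

For $T_j\geq4$, average the bound $U_c(T_j)\leq U_c(T)+U_c(T_j-T)$ over $T_j/4\leq T\leq3T_j/4$:
\[ T_j^{p-1}U_c(T_j)\leq4T_j^{p-2}\sum_{T=T_j/4}^{3T_j/4}U_c(T) \]
Each $T$ appears for a bounded number of $j$. This proves the first claim.

For the second, let $T$ be large, and take the largest $j$ with $(B+|c|)T_j\leq(c-c')T$. Extend the window of length $T$ to the next multiple of $T_j$. Fewer than $T_j$ terms $c-X(t)$ are added, each at least $-(B+|c|)$. Hence:
\[ U_{c'}(T)\leq\lceil T/T_j\rceil U_c(T_j) \]
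The ratio $T/T_j$ lies between positive constants, and each $j$ is used for $O(T_j)$ values of $T$. Multiply by $T^{p-2}$ and sum.
\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:cuts})
For $\bv\theta\geq\bv0$ supported on $S$, let $X_{\bv\theta}=\sigma_{\bv\theta}-\bv\theta\cdot\bv a$. This is positively homogeneous in $\bv\theta$. Each queue has a single frame in (\ref{eq:overload}), and $\sum_{i\in S}x_i^+$ is the maximum of $\bv\theta\cdot\bv x$ over $[0,1]^S$. By the minimax theorem for bilinear functions on compact convex sets:
\begin{equation}\label{eq:minimax}
\ell_j(\epsilon)=\mathbb{E}\Big\{\max_{\bv\theta\in[0,1]^S}\big[\epsilon\|\bv\theta\|-\av{X_{\bv\theta}}{T_j}\big]\Big\}
\end{equation}
This is at least $\expect{(\epsilon-\av{X_{\bv\theta}}{T_j})^+}$ for every $\bv\theta\in\Delta_S$. Lemma \ref{lem:dyadic} then gives $d_{\bv p}\leq c_p[X_{\bv\theta}]$.

Conversely, let $\epsilon<\epsilon'<\inf_{\bv\theta\in\Delta_S}c_p[X_{\bv\theta}]$. Choose an integer $M$ with $(|\epsilon|+B)N/M\leq\epsilon'-\epsilon$. If the maximum in (\ref{eq:minimax}) is positive, homogeneity shows that a maximizer $\bv\theta$ has an entry equal to one. Round its entries up to multiples of $1/M$, and call the result $\bv\theta'$. Then $1\leq\|\bv\theta'\|\leq N$. Because $\bv a\geq\bv0$, we have $X_{\bv\theta'}\leq X_{\bv\theta}+BN/M$. Thus:
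\[ \epsilon\|\bv\theta\|-\av{X_{\bv\theta}}{T_j}\leq\epsilon'\|\bv\theta'\|-\av{X_{\bv\theta'}}{T_j} \]
The vectors $\bv\theta'/\|\bv\theta'\|$ belong to a finite set $\Theta\subset\Delta_S$ that does not depend on $j$. Therefore:
\[ \ell_j(\epsilon)\leq N\sum_{\bv\theta\in\Theta}\expect{(\epsilon'-\av{X_{\bv\theta}}{T_j})^+} \]
By Lemma \ref{lem:dyadic}, $\sum_j2^j\ell_j(\epsilon)<\infty$, and so $d_{\bv p}\geq\epsilon$.
\end{IEEEproof}

\section*{Appendix D --- Proof of Theorem \ref{thm:unbounded}}

For $B>0$, define a truncated network that agrees with the original one in states with $m(\omega)\leq B$. In all other states, its only outcome is $(\bv v,f)=(\bv0,0)$, and each of the $N$ queues receives $m(\omega)$ extra exogenous arrivals. We mark its quantities with a superscript $B$. The backlog and cost estimates above apply to it, as they never used the fact that virtual queues have no exogenous arrivals.

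Truncation raises each net input $a_i+v_i$ by an amount in $[0,2e_B]$, and changes the cost by at most $e_B$. Since $\expect{e_B}\to0$, we have $d_{av}^B\to d_{av}$. Also:
\begin{multline*}
\ell_j(\epsilon)\leq\ell_j^B(\epsilon)\\
\leq\ell_j(\epsilon+2\eta)+2\sum_{i\in S}\expect{(\av{e_B}{T_{ij}}-\eta)^+}
\end{multline*}
Condition (\ref{eq:a2}) persists when $B$ is increased or $p$ is decreased. By Lemma \ref{lem:dyadic} with $X=-e_B$, we conclude that $d_{\bv p}^B\leq d_{\bv p}$ and $d_{\bv p}^B\to d_{\bv p}$.

\emph{Achievability.} A run of the algorithm in the original network satisfies (\ref{eq:upper}) and (\ref{eq:alg}) for every truncated network. Indeed, when $m>B$ we have $Q_i(t+1)\leq Q_i(t)+a_i(t)+m$, and (\ref{eq:alg}) reads $0\leq C$. Fix $B$ with $d^B>0$ and take $\kappa>8B/d^B$. The proof of Theorem \ref{thm:performance} gives (a) and (b).

For (c) we may use any larger truncation level $B'$, since (\ref{eq:cost}) needs no condition on $\Gamma$ beyond $\Gamma\geq\max[V,2]$. Mix an optimal $\omega$-only policy with one of margin $d_{av}$, giving the latter weight $2\expect{e_{B'}}/d_{av}$. For large $B'$ the mixture is feasible in the truncated network, and its cost there tends to $f^{opt}$. The true and truncated average costs differ by at most $\expect{e_{B'}}$. Choosing $B'$ large in terms of $\delta$ proves (c).

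\emph{Necessity.} The first paragraph of the proof of Theorem \ref{thm:necessary} holds with $\av{m}{t}$ in place of $B$. Suppose $S$ is non-empty. Given $\eta>0$, take $B$ as in (\ref{eq:a2}), which forces $\expect{e_B}\leq\eta$. Let $R(0)=0$ and:
\[ R(t+1)=\max[R(t)-3\eta,0]+2e_B(t) \]
This single queue satisfies Assumption A1. By (\ref{eq:a2}) and Lemma \ref{lem:dyadic}, both of its margins are at least $\eta$ when it is given order $p$. By Theorem \ref{thm:performance}, $R(t)$ is mean rate stable and stable of order $p$.

Under a $\bv p$-feasible policy, the process $Q_i'=Q_i+R$ for $i\in S$ is thus stable of order $p_i$ and satisfies (\ref{eq:subseq}). Further:
\[ Q_i'(t+1)\geq Q_i'(t)+a_i^B(t)+v_i^B(t)-3\eta \]
Apply the second part of the proof of Theorem \ref{thm:necessary} to $Q_i'$, with $v_i^B-3\eta$ in place of $v_i$ and $B+3\eta$ in place of $B$. It gives $d_{\bv p}\geq d_{\bv p}^B\geq-3\eta$. Let $\eta\to0$.

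\emph{Conditional second moments.} Suppose the conditional second moment of $m$ is at most $\sigma^2$, and take $B\geq4\sigma^2/\eta$. The conditional mean of $e_B(t)$ is then at most $\eta/4$. A queue $R(t)$ that starts empty, with arrivals $e_B(t)$ and constant service $\eta/2$, satisfies:
\[ \expect{R(t+1)^2}-\expect{R(t)^2}\leq\sigma^2+\frac{\eta^2}{4}-\frac\eta2\expect{R(t)} \]
It is therefore strongly stable. Theorems \ref{thm:necessary} and \ref{thm:cuts} give $c_1[\eta/2-e_B]\geq0$. The series in (\ref{eq:cp}) thus converges at $c=-\eta/2$, which is (\ref{eq:a2}) for $p=1$. Smaller values of $p$ follow.

\end{document}
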